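\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Av}{Av}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\xo}{x^\circ}

\title{Nearly optimal rates for regularized Poisson inverse problems\\ with separable proximal steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, in high dimension and up to logarithmic factors, how many proximal steps are needed to minimize the Poisson negative log-likelihood plus a general convex regularizer.
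The forward operator is known, and the regularizer is accessed through proximal maps whose data term is separable over the pixels.
Let $N$ be the total count, and let $W\ge2$ bound the number of nonzero entries in a row of the operator.
The best worst-case objective gap after $k$ steps is then of order $N\min\{1/k,\,W/k^2\}$.
The lower bound holds for randomized methods, with a pixel-binning operator and a piecewise linear regularizer, once the number of pixels exceeds a polynomial in $k$ and $W$.
In particular, no method in this model improves the exponent of the $1/k$ rate of regularized Richardson--Lucy uniformly over operators.
The rate $W/k^2$ is attained by a new accelerated algorithm, for positive data and every nonnegative closed convex regularizer that is finite at the starting point.
It needs no Lipschitz constant and no background term.
The dimension and the initial value of the regularizer enter its bound only through logarithms.
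\end{abstract}

\section{Introduction}
\label{sec:introduction}

In emission tomography, microscopy and astronomy, an image $x\in\R^n_+$ is observed through Poisson counts $y$ with mean $Ax$, where $A=(a_{ji})\in\R^{m\times n}_+$.
Regularized reconstruction solves
\begin{equation}
  \min_{x\in\R^n_+}\ \Phi(x)=f(x)+g(x),
  \qquad
  f(x)=\sum_{j=1}^m\big[(Ax)_j-y_j\log(Ax)_j\big],
  \label{eq:problem}
\end{equation}
for a convex regularizer $g$.
We write $s=A^\top\mathbf 1$ and $N=\|y\|_1$.
Products $\odot$, quotients and scalar functions of vectors act entry by entry.

For $g=0$ the classical solver is the Richardson--Lucy iteration \cite{richardson,lucy,shepp}, whose objective gap after $k$ steps from a suitable starting point is $\mathcal O(N\log n/k)$ \cite{zhao}.
Modrzyk, Bretin and Maxim \cite{mbm} recently obtained a $1/k$ rate for general convex $g$.
Their right Bregman proximal gradient method (R-BPG) follows each multiplicative update with a Poisson denoising step:
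\begin{equation}
  z^{(k)}=x^{(k)}\odot A^\top\frac{y}{Ax^{(k)}},
  \qquad
  x^{(k+1)}=\argmin_{u\in\R^n_{++}}\Big\{g(u)+\sum_{i=1}^n\big[s_iu_i-z^{(k)}_i\log u_i\big]\Big\}.
  \label{eq:rbpg}
\end{equation}
The constant in their bound is a Kullback--Leibler divergence, and involves no smoothness constant of $f$ or $g$.
They conjecture that the rate can be improved in some cases.

For a data term with Lipschitz gradient, momentum turns a $1/k$ rate into $1/k^2$ for every convex regularizer \cite{fista}.
The gradient of $f$ is not Lipschitz, and its curvature depends on how small the entries of $Ax$ become.
Relative smoothness avoids this dependence, but gives the rate $1/k$ \cite{bbt}.
The accelerated Bregman methods of \cite{hrx} reach $1/k^2$ when a triangle-scaling gain stays bounded, which is checked along the run and is not guaranteed in advance.
On the negative side, acceleration is impossible for general relatively smooth functions \cite{dragomir}, even relative to the entropy, as Aguirre and Ostrovskii have shown \cite{aguirre}.
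These lower bounds concern an unknown smooth function seen through its gradients.
They do not settle the case of \eqref{eq:problem}, where the smooth term is explicit and the proximal step can be taken in many geometries.

We settle it for methods that use $g$ through subproblems of the form
\begin{equation}
  \argmin_{u\in\R^n}\Big\{g(u)+\sum_{i=1}^n\psi_i(u_i)\Big\},
  \label{eq:query}
\end{equation}
where the strictly convex, coercive functions $\psi_i$ may be chosen afresh at every step.
The answer is governed by the \emph{width} $W$, an upper bound on the number of nonzero entries in a row of $A$.
In deconvolution this is the size of the support of the point spread function.
In tomography it is the number of pixels met by a line of response.
For $W\ge2$, $n$ large enough, and nonnegative regularizers of size $\mathcal O(N)$ at the starting point, we show that the best worst-case gap after $k$ steps is
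\begin{equation}
  N\,\min\Big\{\frac1k,\ \frac{W}{k^2}\Big\}
  \label{eq:rate}
\end{equation}
up to a factor $\mathcal O(\log^2n)$ (corollary \ref{cor:minimax}).

The lower bound (theorem \ref{thm:lower}) allows randomization, parallel queries, and unlimited computation with $A$ and $y$.
It shows that R-BPG is nearly optimal for $k\le W$, and it excludes any guarantee of the form $N\,n^{o(1)}/k^{1+\epsilon}$ with $\epsilon>0$.
The upper bound (theorem \ref{thm:upper}) shows that acceleration becomes possible beyond roughly $W$ steps, however small the entries of $Ax$ are at the solution.
It rests on a property of R-BPG that is stronger than its rate: the iterates control the upper tail of the ratio between the optimal and the averaged projections.
This is the information that a momentum method needs.

\begin{table}[!h]
\caption{Objective gap after $k$ proximal steps, up to absolute constants. The logarithmic factor $L$ is defined in \eqref{eq:L}. It is $\mathcal O(\log n)$ when $g$ is of size $\mathcal O(N)$ at the starting point.}
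\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lll@{}}
\hline
Method & Gap & Reference\\
\hline
R-BPG & at most $NL/k$ & \cite{mbm}; in this form, lemma \ref{lem:tail}\\
Accelerated cycles, $k>2L$ & at most $N\,[W(L+\log k)+L^2]/k^2$ & theorem \ref{thm:upper}\\
Any method using \eqref{eq:query}, $n$ large & at least $N\min\{1/k,\,W/k^2\}$ & theorem \ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\subsection{Outline of the paper}
Section \ref{sec:model} gives the assumptions and the oracle model.
Section \ref{sec:algorithm} motivates and states the accelerated algorithm, and section \ref{sec:analysis} proves its rate.
Section \ref{sec:lower} proves the lower bound and combines the two results.
Section \ref{sec:discussion} discusses their scope.

\section{Separable proximal methods}
\label{sec:model}

\subsection{Problem setting and assumptions}

Our starting point is the image $\xo$ with entries $\xo_i=N/(ns_i)$.

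\begin{assumption}[Standing assumptions]
\label{ass:main}
\leavevmode
\begin{itemize}
\item $A\in\R^{m\times n}_+$ has no zero row or column, and at most $W$ nonzero entries in each row.
\item $y\in\R^m_{++}$.
\item $g:\R^n\to[0,+\infty]$ is convex and lower semi-continuous (lsc), with $g(\xo)<+\infty$.
\end{itemize}
\end{assumption}

The objective is then lsc and coercive on $\R^n_+$.
We fix a minimizer $\xs$, which satisfies $A\xs>0$, and write $\Delta(x)=\Phi(x)-\Phi(\xs)$.
We also fix any number $H\ge\log n+g(\xo)/N$, and set
\begin{equation}
  L=\big\lceil\log\big(4n(2+2H)^2\big)\big\rceil\ge3 .
  \label{eq:L}
\end{equation}

\subsection{The oracle}

\begin{definition}[Separable proximal method]
\label{def:method}
A \emph{query} is a family of proper lsc functions $\psi_1,\dots,\psi_n:\R\to\R\cup\{+\infty\}$, each coercive and strictly convex on its domain, for which the objective in \eqref{eq:query} is proper.
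The \emph{reply} consists of the unique minimizer $x$ in \eqref{eq:query}, the value $g(x)$ and the subdifferential $\partial g(x)$.
A \emph{separable proximal method} is a possibly randomized procedure that knows $A$ and $y$, learns about $g$ only through adaptively chosen queries, and outputs a point of $\R^n_+$.
\end{definition}

Queries include the Euclidean proximal map in any diagonal metric, the left Bregman proximal maps of the Shannon and Burg entropies, and the right Bregman proximal map in \eqref{eq:rbpg}, with arbitrary step sizes.
Taking each $\psi_i$ to be the indicator of a point evaluates $g$ and $\partial g$ there.
The definition therefore covers the methods of \cite{mbm,fista,bbt,hrx} with these geometries, and Green's one-step-late method \cite{green}.
It also covers primal--dual and alternating direction methods \cite{cp,pidal} when they handle $g$ through its proximal map.
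It does not cover methods that exploit a formula for $g$, such as splitting total variation into finite differences.

\section{An accelerated algorithm}
\label{sec:algorithm}

\subsection{Motivations}

Suppose that a method keeps $Ax$ above a constant multiple of a vector $v>0$.
By the Cauchy--Schwarz inequality, $\nabla^2f(x)$ is then dominated by a constant times the diagonal matrix with entries $W\sum_jy_ja_{ji}^2/v_j^2$.
This use of row sparsity is familiar from separable surrogates \cite{depierro} and parallel coordinate descent \cite{rt}.
In that metric the squared norm of $\xs$ is at most $W\sum_jy_jq_j^2$, where $q=A\xs/v$.
Momentum would thus give the rate $WN/k^2$ if $q$ had a bounded second moment.

A small objective gap does not provide such a bound, because the gap grows only logarithmically with large values of $q_j$.
We close this difference from two sides.
First, we replace the quadratic metric by a sum of shifted logarithms, of the kind used in the surrogates of \cite{fh}.
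Over $K$ momentum steps this lowers the cost of row $j$ from $q_j^2$ to $\min\{q_j^2,Kq_j\}$.
Second, we show that $K$ steps of R-BPG produce a vector $v$ for which the large values of $q$ have first moment of order $1/K$, up to a logarithm.
The two factors of $K$ cancel.

\subsection{The updates}
\label{sec:updates}

We write $D_h(u\parallel w)=h(u)-h(w)-\langle\nabla h(w),u-w\rangle$.
A \emph{cycle} of length $K\ge1$, started at a point $x\in\R^n_{++}$ with known finite value $\Phi(x)$, has three steps.

\begin{enumerate}
\item \emph{Multiplicative updates.}
Compute the iterates $x^{(0)}=x,x^{(1)},\dots,x^{(K-1)}$ of \eqref{eq:rbpg}, and set
\begin{equation}
  \bar x=\frac x2+\frac1{2K}\sum_{k=0}^{K-1}x^{(k)},
  \qquad v=A\bar x,
  \qquad h(w)=-W\sum_{j,i}y_j\log\big(Kv_j+a_{ji}w_i\big).
  \label{eq:potential}
\end{equation}

\item \emph{Momentum.}
Let $\theta=1/(2K)$ and $u^{(0)}=w^{(0)}=\bar x$.
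For $l=0,\dots,K-1$, compute
\begin{equation}
\begin{aligned}
  p^{(l)}&=(1-\theta)u^{(l)}+\theta w^{(l)},\\
  w^{(l+1)}&=\argmin_{w\in\R^n_+}\Big\{g(w)+\langle\nabla f(p^{(l)}),w\rangle+\tfrac1\theta D_h(w\parallel w^{(l)})\Big\},\\
  u^{(l+1)}&=(1-\theta)u^{(l)}+\theta w^{(l+1)}.
\end{aligned}
\label{eq:momentum}
\end{equation}

\item \emph{Selection.}
Evaluate $\Phi$ at $\tilde x=\frac23\bar x+\frac1{3K}\sum_{l=1}^Kw^{(l)}$.
Return as $x^+$ whichever of $x$ and $\tilde x$ has the smaller objective.
\end{enumerate}

The recursion \eqref{eq:momentum} is that of Auslender and Teboulle \cite{at}, with a constant $\theta$ and the potential \eqref{eq:potential}.
Since $h$ is separable, a cycle uses $2K$ queries.

The full algorithm first runs $2L$ steps of \eqref{eq:rbpg} from $\xo$, reaching a point $x'$.
It then forms and evaluates
\begin{equation}
  X_0=(1-\gamma)x'+\gamma\xo,\qquad \gamma=\frac1{2+2H}.
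  \label{eq:init}
\end{equation}
For $\nu=0,1,\dots$, it obtains $X_{\nu+1}$ from $X_\nu$ by a cycle of length $K_\nu=\lceil4L\,(1.1)^\nu\rceil$.

\section{Convergence analysis}
\label{sec:analysis}

Assumption \ref{ass:main} holds throughout this section.
We split $\Phi=f_0+G$, where $f_0(x)=-\sum_jy_j\log(Ax)_j$ and $G(x)=\langle s,x\rangle+g(x)$.
For $q\in\R^m$, let $\Av[q]=N^{-1}\sum_jy_jq_j$.

The function $\omega(a)=a-1-\log a$ satisfies, for $a>0$,
\begin{equation}
  a\le2+2\omega(a),\qquad -\log a\le1+\omega(a),\qquad\text{and}\qquad a\le7\omega(a)\ \text{ if }a\ge2 .
  \label{eq:omega}
\end{equation}
The optimality of $\xs$ gives $G(x)-G(\xs)+\langle\nabla f_0(\xs),x-\xs\rangle\ge0$ on $\R^n_+$.
Whenever $\Phi(x)$ is finite, this reads
\begin{equation}
  \Av\big[\omega(Ax/A\xs)\big]\le\Delta(x)/N .
  \label{eq:growth}
\end{equation}
We measure the distance from $x\in\R^n_{++}$ to the solution by
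\[
  \rho(x)=\log\max_i\frac{\xs_i}{x_i}+\Av\Big[\log\frac{Ax}{A\xs}\Big]\ge0 .
\]
By Jensen's inequality, \eqref{eq:omega} and \eqref{eq:growth},
\begin{equation}
  \rho(x)\le\log\max_i\frac{\xs_i}{x_i}+\log\Big(2+\frac{2\Delta(x)}N\Big).
  \label{eq:rho}
\end{equation}

\begin{lemma}[Starting point]
\label{lem:start}
We have $\Delta(\xo)\le NH$, $\ \xs\le n(2+2H)\,\xo$, and $\rho(\xo)\le L$.
\end{lemma}

\begin{proof}
Let $a=\langle s,\xs\rangle/N$.
Then $\xs_i\le aN/s_i=na\,\xo_i$, so $f_0(\xs)\ge f_0(\xo)-N\log(na)$.
Since $g\ge0$ and $\langle s,\xo\rangle=N$,
\[
  -\Delta(\xo)\ge N(a-1)-N\log(na)-g(\xo)\ge N\big(\omega(a)-H\big).
\]
Hence $\Delta(\xo)\le NH$ and $\omega(a)\le H$.
The latter gives $a\le2+2H$, and the last claim follows from \eqref{eq:rho}.
\end{proof}

\subsection{A tail bound for the multiplicative updates}

The next lemma telescopes the multiplicative factors, as is done for unregularized multiplicative algorithms in \cite{ccly,zhao}.
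The monotonicity and the $1/k$ rate of R-BPG are due to \cite{mbm}.
What we need in addition is the first term of \eqref{eq:tail}.

\begin{lemma}[Tail bound]
\label{lem:tail}
Let $x^{(0)}\in\R^n_{++}$ have finite objective, and let $x^{(k)}$ be the iterates \eqref{eq:rbpg}.
Then $\Phi(x^{(k)})$ is non-increasing.
For $K\ge1$, define
\[
  q=\frac{A\xs}{\prod_{k=0}^{K-1}(Ax^{(k)})^{1/K}},\qquad \mu=\Av[q].
\]
Then
\begin{equation}
  K\Av\big[\omega(q/\mu)\big]+\frac1N\sum_{k=1}^{K-1}\Delta(x^{(k)})\le\rho(x^{(0)}).
  \label{eq:tail}
\end{equation}
In particular, $\Delta(x^{(k)})\le N\rho(x^{(0)})/k$ for $k\ge1$.
\end{lemma}

\begin{proof}
By induction each $z^{(k)}$ is positive, so \eqref{eq:rbpg} is a valid query with a positive solution.
Concavity of the logarithm in each row gives
\[
  f_0(u)\le f_0(x^{(k)})-\sum_iz_i^{(k)}\log\big(u_i/x^{(k)}_i\big),
\]
with equality at $u=x^{(k)}$.
The point $x^{(k+1)}$ minimizes $G$ plus the right-hand side, which proves monotonicity.

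Let $r^{(k)}=A^\top(y/Ax^{(k)})$, so that $z^{(k)}=x^{(k)}\odot r^{(k)}$ and $\sum_iz_i^{(k)}=N$.
For $k\ge1$, the optimality condition of \eqref{eq:rbpg} says that the positive vector $\xi^{(k)}=z^{(k-1)}/x^{(k)}$ belongs to $\partial G(x^{(k)})$.
As $\langle\xi^{(k)},x^{(k)}\rangle=N$,
\begin{equation}
  \langle\xi^{(k)},\xs\rangle\le N+G(\xs)-G(x^{(k)})\le N\exp\Big(\frac{G(\xs)-G(x^{(k)})}N\Big).
  \label{eq:subgradient}
\end{equation}
The definition of $\xi^{(k)}$ also gives, for each pixel $i$,
\[
  \prod_{k=0}^{K-1}r^{(k)}_i=\frac{z_i^{(K-1)}}{x_i^{(0)}}\prod_{k=1}^{K-1}\xi_i^{(k)} .
\]
Put $R=\max_i\xs_i/x^{(0)}_i$.
We apply H\"older's inequality over the rows, then this identity, then H\"older's inequality over the pixels:
\begin{align*}
  N\mu&=\sum_i\xs_i\sum_j\prod_{k=0}^{K-1}\Big(\frac{a_{ji}y_j}{(Ax^{(k)})_j}\Big)^{1/K}
  \le\sum_i\xs_i\prod_{k=0}^{K-1}\big(r_i^{(k)}\big)^{1/K}\\
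  &=\sum_i\Big(\frac{\xs_i}{x_i^{(0)}}z_i^{(K-1)}\Big)^{1/K}\prod_{k=1}^{K-1}\big(\xs_i\xi_i^{(k)}\big)^{1/K}
  \le(RN)^{1/K}\prod_{k=1}^{K-1}\langle\xi^{(k)},\xs\rangle^{1/K}.
\end{align*}
Together with \eqref{eq:subgradient}, this yields
\[
  K\log\mu\le\log R+\frac1N\sum_{k=1}^{K-1}\big[G(\xs)-G(x^{(k)})\big].
\]
On the other hand, by the definition of $q$,
\[
  K\Av[\log q]=\Av\Big[\log\frac{A\xs}{Ax^{(0)}}\Big]+\frac1N\sum_{k=1}^{K-1}\big[f_0(x^{(k)})-f_0(\xs)\big].
\]
Subtracting gives \eqref{eq:tail}, because $\Av[\omega(q/\mu)]=\log\mu-\Av[\log q]$.
The last claim follows from monotonicity, with $K=k+1$.
\end{proof}

\subsection{Progress in one cycle}

We use the notation of section \ref{sec:updates}.

\begin{lemma}[Momentum phase]
\label{lem:momentum}
The subproblems in \eqref{eq:momentum} are valid queries, and
\[
  \Delta(\tilde x)\le\tfrac23\big[\Delta(\bar x)+D_h(\xs\parallel\bar x)\big].
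\]
\end{lemma}

\begin{proof}
For $l<K$ we have $(1-\theta)u^{(l)}\ge(1-\theta)^K\bar x\ge\bar x/2$.
Since $\theta K=1/2$, it follows that for all $w\in\R^n_+$ and all $i,j$,
\begin{equation}
  \big(A[(1-\theta)u^{(l)}+\theta w]\big)_j\ge\theta\,(Kv_j+a_{ji}w_i).
  \label{eq:floor}
\end{equation}
The $i$th scalar function in \eqref{eq:momentum} is strictly convex, because column $i$ of $A$ is nonzero.
Up to a constant, it is a sum of logarithmic terms and a linear term of slope
\[
  s_i-\sum_j\frac{y_ja_{ji}}{(Ap^{(l)})_j}+\frac W\theta\sum_j\frac{y_ja_{ji}}{Kv_j+a_{ji}w_i^{(l)}} .
\]
By \eqref{eq:floor} this slope is at least $s_i>0$, so the function is coercive on $\R_+$.

Let $F(w)=f\big((1-\theta)u^{(l)}+\theta w\big)$.
For $d\in\R^n$ we have $(Ad)_j^2\le W\sum_ia_{ji}^2d_i^2$.
With \eqref{eq:floor}, this gives on $\R^n_+$
\[
  d^\top\nabla^2F(w)\,d\le W\sum_{j,i}\frac{y_ja_{ji}^2d_i^2}{(Kv_j+a_{ji}w_i)^2}=d^\top\nabla^2h(w)\,d .
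\]
Write $u,w,p$ for the iterates of index $l$, and $u^+,w^+$ for those of index $l+1$.
Integrating the last inequality between $w$ and $w^+$ gives
\[
  f(u^+)\le f(p)+\theta\langle\nabla f(p),w^+-w\rangle+D_h(w^+\parallel w).
\]
The optimality condition for $w^+$ and the three-point identity for $D_h$ give
\[
  \theta\big[g(w^+)-g(\xs)+\langle\nabla f(p),w^+-\xs\rangle\big]+D_h(w^+\parallel w)
  \le D_h(\xs\parallel w)-D_h(\xs\parallel w^+).
\]
Finally, by convexity,
\[
  g(u^+)\le(1-\theta)g(u)+\theta g(w^+),
  \qquad
  f(p)+\theta\langle\nabla f(p),\xs-w\rangle\le(1-\theta)f(u)+\theta f(\xs).
\]
The sum of these four inequalities is
\[
  \Delta(u^+)\le(1-\theta)\Delta(u)+D_h(\xs\parallel w)-D_h(\xs\parallel w^+).
\]
Summing over $l$, we get
\[
  \Delta(u^{(K)})+\theta\sum_{l=0}^{K-1}\Delta(u^{(l)})\le\Delta(\bar x)+D_h(\xs\parallel\bar x).
\]
The weights on the left add up to $3/2$.
Summing the last line of \eqref{eq:momentum} shows that $u^{(K)}+\theta\sum_{l<K}u^{(l)}=\frac32\tilde x$.
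The claim follows from the convexity of $\Phi$.
\end{proof}

\begin{proposition}[Contraction over a cycle]
\label{prop:cycle}
Suppose that $\Delta(x)\le N$ and $K\ge\rho(x)$.
Then $x^+\ge x/3$, $\ \Delta(x^+)\le\Delta(x)$, and
\[
  \Delta(x^+)\le\frac23\Delta(x)+1100\,\frac{WN\,(1+\rho(x))}{K^2}.
\]
\end{proposition}

\begin{proof}
The first two claims follow from $\tilde x\ge\frac23\bar x\ge x/3$ and the selection step.
Monotonicity and convexity give $\Delta(\bar x)\le\Delta(x)$.
By lemma \ref{lem:momentum}, it remains to bound
\[
  D_h(\xs\parallel\bar x)=W\sum_jy_j\sum_i\omega(1+d_{ji}),
  \qquad
  d_{ji}=\frac{a_{ji}(\xs_i-\bar x_i)}{Kv_j+a_{ji}\bar x_i}.
\]
Let $q$ and $\mu$ be as in lemma \ref{lem:tail}.
The arithmetic--geometric mean inequality gives $A\xs/v\le2q$.

Fix a row $j$.
If $d_{ji}<0$, then $|d_{ji}|\le\min\{1/2,\ a_{ji}\bar x_i/(Kv_j)\}$ and $\omega(1+d_{ji})\le d_{ji}^2$.
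These terms add up to at most $1/K^2$.
The positive $d_{ji}$ have sum at most $2q_j/K$.
On $\R_+$, the function $d\mapsto\omega(1+d)$ is increasing, superadditive, and at most $\min\{d^2/2,d\}$.
Therefore
\begin{equation}
  D_h(\xs\parallel\bar x)\le\frac{WN}{K^2}\Big(1+2\Av\big[\min\{q^2,Kq\}\big]\Big).
  \label{eq:Dh}
\end{equation}
We use $q_j^2\le2\mu q_j$ when $q_j\le2\mu$, and $q_j\le7\mu\,\omega(q_j/\mu)$ otherwise.
By \eqref{eq:tail},
\[
  \Av\big[\min\{q^2,Kq\}\big]\le2\mu^2+7\mu K\Av[\omega(q/\mu)]\le2\mu^2+7\mu\,\rho(x).
\]
Every $x^{(k)}$ has gap at most $N$, so \eqref{eq:omega} and \eqref{eq:growth} give $\Av[\log(A\xs/Ax^{(k)})]\le2$.
Thus $\Av[\log q]\le2$, and \eqref{eq:tail} gives $\log\mu\le2+\rho(x)/K\le3$.
We conclude from \eqref{eq:Dh}, since $\frac23(1+4e^6+14e^3\rho)\le1100(1+\rho)$ for $\rho\ge0$.
\end{proof}

\subsection{Convergence rate}

\begin{theorem}[Accelerated rate]
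\label{thm:upper}
Suppose assumption \ref{ass:main} holds, and let $k>2L$.
Let $X$ be the last of the points $X_\nu$ that the algorithm of section \ref{sec:updates} completes within $k$ queries.
Then, for an absolute constant $C$,
\[
  \Phi(X)-\Phi(\xs)\le C\,N\,\frac{W(L+\log k)+L^2}{k^2}.
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem:start} and \ref{lem:tail} give $\Delta(x')\le N/2$ and $\gamma\Delta(\xo)\le N/2$.
So the point \eqref{eq:init} satisfies $\Delta(X_0)\le N$ and $\xs\le n(2+2H)^2X_0$.

Suppose that $\Delta(X_\nu)\le N$ and $X_\nu\ge3^{-\nu}X_0$.
By \eqref{eq:rho} and $L\ge3$,
\[
  \rho(X_\nu)\le L+\nu\log3\le4L(1+\nu/10)\le K_\nu .
\]
Proposition \ref{prop:cycle} therefore applies, and it carries both properties to $\nu+1$.
They thus hold for every $\nu$.

Set $e_\nu=(1.21)^\nu\Delta(X_\nu)$.
The same proposition gives
\[
  e_{\nu+1}\le0.81\,e_\nu+C_1\frac{WN(L+\nu)}{L^2},
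  \qquad\text{hence}\qquad
  e_\nu\le N+C_2\frac{WN(L+\nu)}{L^2},
\]
with absolute constants $C_1$ and $C_2$.

The point $X_\nu$ is completed after $k_\nu=2L+1+2\sum_{\nu'<\nu}K_{\nu'}$ queries.
If $k_\nu\le k<k_{\nu+1}$, then $(1.1)^\nu\le k\le110L\,(1.1)^\nu$.
Consequently $\nu\le11\log k$ and $\Delta(X_\nu)\le(110L)^2e_\nu/k^2$, which proves the theorem.
\end{proof}

\section{Lower bound}
\label{sec:lower}

We follow the hidden-direction strategy of Nemirovski \cite{nemirovski}, which Woodworth and Srebro extended to Euclidean proximal oracles \cite{ws}.
The regularizer is built from a maximum of pieces that can only be discovered one after another.
The difficulty here is that $f$ is fully known, and that a query with a very large step size essentially minimizes $g$ in one call.

We therefore pair each hidden direction with a decoy.
The hidden direction is supported on scattered pixels, and can be followed without changing $Ax$.
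The decoy is supported on whole detector bins.
Following it lowers all later pieces, and so keeps them hidden, but it spoils the fit to the data.
The two vectors have the same distribution at each pixel, so a separable query follows them by nearly the same amount.

\subsection{The hard problems}

Fix $W\ge2$ and $k\ge1$, and put $T=k+1$.
Split $n=BW$ pixels into $B$ bins of size $W$, and let $(Ax)_j$ be the sum of $x$ over bin $j$.
We call $A$ the \emph{binning operator}.
For now take $y=\mathbf 1$, so that $N=B$ and
\begin{equation}
  f(x)=B+\sum_{j=1}^B\omega\big((Ax)_j\big).
  \label{eq:fbin}
\end{equation}
Set
\[
  \pi=\frac1{8TW},\qquad M=n\pi=\frac B{8T},\qquad \delta=\frac M{8T},\qquad \beta_t=\frac M2-t\delta .
\]

Each bin independently receives at most one random label.
For every stage $t\in\{1,\dots,T\}$ and sign $\sigma\in\{-1,1\}$, there is a label $(t,\sigma,i)$ for each pixel $i$ of the bin, and one label $(t,\sigma,\mathrm{all})$.
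Each label has probability $\pi$.
Their total probability is $2T(W+1)\pi\le3/8$, and otherwise the bin is blank.

We define $p_t,b_t\in\{-1,0,1\}^n$ as follows.
A label $(t,\sigma,i)$ sets $p_{t,i}=\sigma$.
A label $(t,\sigma,\mathrm{all})$ sets $b_{t,i}=\sigma$ at every pixel $i$ of its bin.
All other entries are zero.
Thus $p_t$ is the hidden direction and $b_t$ is its decoy.
Let
\[
  c_t=p_t+b_t+2\sum_{r<t}b_r\in[-2,2]^n .
\]
Write $\hat x$ for the entrywise projection of $x$ onto $[0,1]$, and define
\begin{equation}
  g_t(x)=\max\Big\{0,\ \max_{1\le r\le t}\big(\beta_r-\langle c_r,\hat x\rangle\big)\Big\}+2\|x-\hat x\|_1,
  \qquad g=g_T .
  \label{eq:hard}
\end{equation}
For $|c|\le2$, the scalar function $u\mapsto-c\hat u+2|u-\hat u|$ has successive slopes $-2$, $-c$ and $2$, so it is convex.
Hence $g_t$ is a maximum of separable convex functions, which we call its \emph{pieces}.
It is nonnegative, piecewise linear, and $2$-Lipschitz for the $\ell_1$ norm.
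It depends only on the labels of stages at most $t$.

We use Hoeffding's inequality \cite{hoeffding}: a sum of at most $B$ independent variables, each with range in an interval of length $a$, exceeds its mean by $\eta$ with probability at most $\exp(-2\eta^2/(Ba^2))$.
For variables in $[-2W,2W]$ and $\eta\ge\delta/8$, this probability is at most
\begin{equation}
  \varepsilon_0=\exp\Big(-\frac{B}{2^{21}T^4W^2}\Big).
  \label{eq:hoeffding}
\end{equation}

\subsection{One query reveals one stage}

\begin{lemma}[Later pieces stay inactive]
\label{lem:hide}
Let $t\le k$, and let $\psi$ be a query determined by the labels of stages less than $t$.
With conditional probability at least $1-131\,T\varepsilon_0$ given these labels, the replies to $\psi$ for $g_t$ and for $g$ are equal.
\end{lemma}

\begin{proof}
Call a bin \emph{unseen} if it has no label of stage less than $t$.
Conditionally, the unseen bins are independent, and every label of stage at least $t$ has the same probability $\pi'\le2\pi$.

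For $c\in[-1,1]$, let $\chi_i(c)$ be the projection onto $[0,1]$ of the unique minimizer of
\[
  u\longmapsto\psi_i(u)-c\hat u+2|u-\hat u| .
\]
Adding the optimality inequalities for two values of $c$ shows that $\chi_i$ is non-decreasing.
It is also continuous.
Indeed, the minimizers stay bounded as $c$ varies, and by lower semi-continuity each limit of minimizers is the minimizer of the limit problem.

Let $x$ be the solution of \eqref{eq:query} for $g_t$.
By the subdifferential rule for a maximum of finite convex functions, $x$ also minimizes $\sum_i\psi_i$ plus some convex combination of the pieces of $g_t$.
This problem is separable.
Let $\alpha^\star\in[0,1]$ be the weight of piece $t$ in the combination.
On unseen bins, $c_r$ vanishes for $r<t$, and $c_t=p_t+b_t$.
Therefore
\begin{equation}
  \hat x_i=\chi_i\big(\alpha^\star(p_{t,i}+b_{t,i})\big)
  \qquad\text{for every pixel $i$ of an unseen bin.}
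  \label{eq:response}
\end{equation}
The supports of $p_t$ and $b_t$ are disjoint.
So $\langle p_t,\hat x\rangle=U(\alpha^\star)$ and $\langle b_t,\hat x\rangle=V(\alpha^\star)$, where
\[
  U(\alpha)=\sum_ip_{t,i}\,\chi_i(\alpha p_{t,i}),
  \qquad
  V(\alpha)=\sum_ib_{t,i}\,\chi_i(\alpha b_{t,i}).
\]

The weight $\alpha^\star$ depends on the labels of stage $t$, so we compare $U$ and $V$ uniformly on $[0,1]$.
Both are non-decreasing.
For fixed $\alpha$, each is a sum over unseen bins of independent terms in $[-W,W]$.
They have the same conditional mean,
\[
  \kappa(\alpha)=\pi'\sum_{i\text{ in an unseen bin}}\big[\chi_i(\alpha)-\chi_i(-\alpha)\big].
\]
The function $\kappa$ is continuous and non-decreasing, with values in $[0,2M]$.
We can thus cut $[0,1]$ into at most $64T$ intervals, on each of which $\kappa$ increases by at most $\delta/4$.
By \eqref{eq:hoeffding}, outside an event of probability at most $2(64T+1)\varepsilon_0$, we have $U\le\kappa+\delta/8$ and $V\ge\kappa-\delta/8$ at all the endpoints.
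Monotonicity then gives $U-V\le\delta/2$ on all of $[0,1]$, and in particular
\begin{equation}
  \langle p_t-b_t,\hat x\rangle\le\delta/2 .
  \label{eq:balance}
\end{equation}

For $t'>t$, write
\[
  c_{t'}-c_t=b_t-p_t+d_{t'},\qquad d_{t'}=p_{t'}+b_{t'}+2\sum_{t<r<t'}b_r .
\]
The vector $d_{t'}$ is supported on bins of stages greater than $t$.
By \eqref{eq:response}, $\langle d_{t'},\hat x\rangle=\sum_id_{t',i}\,\chi_i(0)$.
This is a sum over unseen bins of independent terms in $[-2W,2W]$, and its mean is zero by the symmetry of the signs.
Outside an event of probability at most $T\varepsilon_0$, it is at least $-\delta/8$ for every $t'>t$.
With \eqref{eq:balance}, we obtain
\[
  \big(\beta_{t'}-\langle c_{t'},\hat x\rangle\big)-\big(\beta_t-\langle c_t,\hat x\rangle\big)
  \le-\delta+\frac\delta2+\frac\delta8<0
  \qquad\text{for all }t'>t .
\]
Hence $g=g_t$ in a neighborhood of $x$.
By convexity, $x$ also solves \eqref{eq:query} for $g$, and the values and subdifferentials at $x$ agree.
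The total failure probability is at most $(129T+2)\varepsilon_0\le131\,T\varepsilon_0$.
\end{proof}

\subsection{The cost of following the decoys}

Let $S$ be the set of bins with a label $(t,\sigma,\mathrm{all})$ of stage $t\le k$, and let $\sigma_j$ be the sign of bin $j\in S$.

\begin{lemma}[Objective lower bound]
\label{lem:cost}
Let $x\in\R^n_+$, and suppose that
\begin{equation}
  \langle p_T+b_T,\hat x\rangle\le\frac M{16},
  \qquad 2\sum_{j\in S}\sigma_j\le\frac M{16},
  \qquad |S|\le\frac B{2W}.
  \label{eq:events}
\end{equation}
Then $\Phi(x)-B\ge2^{-17}B\min\{1/k,\,W/k^2\}$.
\end{lemma}

\begin{proof}
Put $Y=\sum_{j\in S}|(Ax)_j-1|$.
The decoys are constant on bins, so
\[
  \sum_{r<T}\langle b_r,\hat x\rangle=\sum_{j\in S}\sigma_j(A\hat x)_j\le\sum_{j\in S}\sigma_j+Y+\|x-\hat x\|_1 .
\]
Since $\beta_T=3M/8$, piece $T$ of \eqref{eq:hard} gives $g(x)\ge M/4-2Y$.
If $Y\le M/16$, then $\Phi(x)-B\ge M/8=B/(64T)$, which is enough.

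Otherwise $Y>B/(128T)$.
We have $\omega(a)\ge(a-1)^2/(2+2|a-1|)$ for $a>0$.
By \eqref{eq:fbin}, $g\ge0$ and the Cauchy--Schwarz inequality,
\[
  \Phi(x)-B\ge\frac{Y^2}{2(|S|+Y)}
  \ge\frac{B}{2^{14}T^2\,(1/W+1/T)}
  \ge\frac{B\min\{W,T\}}{2^{15}T^2}.
\]
The middle step uses that the first fraction increases with $Y$.
The claim follows from $k\le T\le2k$.
\end{proof}

\subsection{The optimal rate}\begin{theorem}[Lower bound]
\label{thm:lower}
Let $W\ge2$, $k\ge1$ and $Q\ge1$ be integers, let $N>0$, and put $T=k+1$.
Let $A$ be the binning operator with $B$ bins of size $W$, where
\begin{equation}
  B\ge2^{21}T^4W^2\log(1400\,QT^2),
  \label{eq:B}
\end{equation}
and let $y=(N/B)\mathbf 1$.
Consider any separable proximal method that makes $k$ rounds of at most $Q$ simultaneous queries.
There is a convex, piecewise linear $g:\R^n\to\R_+$, which is $2$-Lipschitz for the $\ell_1$ norm and satisfies $g(\xo)\le3N$, such that the output $x$ of the method obeys
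\[
  \Phi(x)-\min_{\R^n_+}\Phi\ \ge\ 2^{-17}\,N\min\Big\{\frac1k,\ \frac W{k^2}\Big\}
\]
with probability at least $9/10$.
\end{theorem}

\begin{proof}
For $a>0$, replacing $y$ by $ay$ and $g$ by $ag(\cdot/a)$ multiplies images and objective gaps by $a$.
It preserves the class of queries and the Lipschitz constant.
We may therefore assume $N=B$.

Draw $g$ as in \eqref{eq:hard}.
Since $\xo=\mathbf 1/W$, we always have $g(\xo)\le M/2+2B\le3N$.

We first identify the optimal value.
Define an image $x^\dagger$ bin by bin.
In a bin labeled $(t,1,i)$, place mass one on pixel $i$.
In a bin labeled $(t,-1,i)$, place mass one on the first pixel other than $i$.
In every other bin, use the constant value $1/W$.
Then $Ax^\dagger=\mathbf 1$ and $x^\dagger\in[0,1]^n$.
Each $\langle c_t,x^\dagger\rangle$ is a sum of $B$ independent terms in $[-2,2]$.
Its mean is $M$, because the labels $(t,1,i)$ contribute $BW\pi$ and the decoys have mean zero.
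By \eqref{eq:hoeffding}, outside an event of probability at most $T\varepsilon_0$, all these sums are at least $M/2$.
In that case $g(x^\dagger)=0$ and $\min\Phi=B$.

Now fix the random seed of the method.
Consider the virtual run in which the queries of round $t$ are answered for $g_t$ instead of $g$.
These queries depend only on the labels of stages less than $t$, so lemma \ref{lem:hide} applies to each of them.
Outside an event of probability at most $131\,TkQ\,\varepsilon_0$, every virtual reply equals the true one.
By induction on the rounds, the two runs then coincide.

The virtual output $x$ depends only on the labels of stages at most $k$.
Given these labels, $\langle p_T+b_T,\hat x\rangle$ is a sum of independent centered terms in $[-W,W]$.
So the first condition in \eqref{eq:events} fails with probability at most $\varepsilon_0$.
The same holds for the second, which concerns independent centered terms in $[-2,2]$.
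Finally, $|S|$ is binomial with mean at most $B/(4W)$, so the third condition fails with probability at most $\exp(-B/(8W^2))\le\varepsilon_0$.

The total failure probability is at most $140\,QT^2\varepsilon_0$, which is at most $1/10$ by \eqref{eq:B}.
When none of these failures occurs, lemma \ref{lem:cost} gives the stated gap.
Averaging over the seed and applying Fubini's theorem yields one fixed labeling for which this happens with probability at least $9/10$ over the seed.
\end{proof}

On the problem just constructed, take the solution $x^\dagger$ with zero subgradient and the starting point $\xo$.
The constant in the $1/k$ bound of \cite[section 4.3]{mbm} is then $\mathrm{KL}(x^\dagger\parallel\xo)\le N\log W$.
With $W=k\ge2$, it follows that no separable proximal method improves that bound in general by more than a factor $\mathcal O(\log k)$.
For $Q=1$ this needs only $n=\mathcal O(k^7\log k)$ pixels, which excludes every guarantee of the form $N\,n^{o(1)}/k^{1+\epsilon}$.

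\begin{corollary}[Minimax rate]
\label{cor:minimax}
Let $W\ge2$, $k\ge1$ and $n=BW$, where $B$ satisfies \eqref{eq:B} with $Q=1$.
Consider the problems with $n$ pixels and total count $N$ that satisfy assumption \ref{ass:main} and $g(\xo)\le3N$.
Let $\mathcal R$ be the infimum, over separable proximal methods making $k$ queries, of the largest expected objective gap on this class.
There are absolute constants $c,C>0$ such that
\[
  c\,N\min\Big\{\frac1k,\frac W{k^2}\Big\}
  \ \le\ \mathcal R\ \le\
  C\,(\log n)^2\,N\min\Big\{\frac1k,\frac W{k^2}\Big\}.
\]
\end{corollary}

\begin{proof}
The lower bound is theorem \ref{thm:lower}.
For the upper bound, take $H=\log n+3$, so that $L=\mathcal O(\log n)$.
R-BPG started at $\xo$ has gap at most $NL/k$, by lemmas \ref{lem:start} and \ref{lem:tail}.
This suffices when $k\le W$.
It also suffices when $k\le2L$, since then $NL/k\le2NL^2/k^2$.
In the remaining case, apply theorem \ref{thm:upper} and use $k\le n$.
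\end{proof}

\section{Conclusion and discussions}
\label{sec:discussion}

When a general convex regularizer is accessed through separable proximal maps, the worst-case rate in high dimension is \eqref{eq:rate}, up to logarithmic factors.
R-BPG is nearly optimal for the first $W$ iterations.
After that, alternating it with momentum steps gives the nearly optimal rate $W/k^2$.

The lower bound is a worst case over regularizers, in a dimension that grows with $k$.
It does not exclude faster asymptotic convergence on a fixed problem, or better methods for a particular regularizer such as total variation.
Like the rate of \cite{mbm}, the upper bound counts exact proximal steps and not the work inside them.
The data term in \eqref{eq:momentum} is separable, but it is more expensive to evaluate than that of \eqref{eq:rbpg}.
We have not optimized the constants or tested the algorithm numerically.

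It remains open whether the rate $W/k^2$ can be reached with the weighted right Bregman proximal map alone, and what the exact logarithmic factor in corollary \ref{cor:minimax} is.

\end{document}
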